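# Adaptive Gibbs samplers that match the best random scan

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a random scan Metropolis-within-Gibbs sampler can learn good selection probabilities in roughly the time it would need to mix if it were told them. We show that it can, for every smooth log-concave target, given a warm start and access to rows of the Hessian. Let $T^*$ be the computing time per effective sample of the best fixed random scan. Our adaptive algorithm spends $T^*$ times a polylogarithmic factor, and returns selection probabilities that are optimal up to an absolute constant. We also determine the spectral gap of every random scan up to an absolute constant, and give examples in which simpler adaptation rules lose a power of the dimension.

## 1. Introduction

Gibbs and Metropolis-within-Gibbs samplers explore a distribution $\pi$ on $\mathbb R^d$ by changing one coordinate at a time. A random scan picks coordinate $i$ with probability $\alpha_i$, and the choice of $\alpha$ can matter a great deal. Suppose, for instance, that two coordinates have correlation $1-1/d$ and all others are independent. The correlated pair needs about $d$ updates and each other coordinate needs one. The uniform scan then has relaxation time of order $d^2$, while a scan that gives half its effort to the pair has relaxation time of order $d$.

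Since good weights are rarely known, it is natural to learn them [18]. Łatuszyński and Rosenthal [14] showed that doing so can destroy convergence, and gave conditions under which it does not; see also [15]. They also derived approximately optimal weights for linear functions of product targets, and asked how robust such conclusions are [14, Section 7]. Chimisov, Łatuszyński and Roberts [7] proposed to estimate the covariance of $\pi$ and optimise the spectral gap of the matching Gaussian.

These results do not show that adaptation saves time. There is a circularity: to estimate the covariance one needs a chain that mixes, and to make the chain mix one needs the weights. The finite-time analysis of learned preconditioners in [11], for example, first collects order $d$ nearly independent draws from the unadapted chain. For fixed scans of strongly log-concave targets, sharp worst-case rates are known for uniform weights [2, 24]. Power [23] treats arbitrary given weights, with a rate expressed through a global curvature bound.

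We break the circularity for smooth log-concave targets. Write $T(\alpha)$ for the computing time of one relaxation time of the scan $\alpha$, and $T^*=\inf_\alpha T(\alpha)$. Theorem 5.1 gives an algorithm which

$$\text{spends } T^*\cdot\text{polylog}\quad\text{and returns }\hat\alpha\text{ with}\quad T(\hat\alpha)\le C\,T^*,$$

where $C$ is an absolute constant. The comparison is with the best scan for the actual target, and strong convexity is not assumed. When the possible gain is a power of $d$, learning ends long before the uniform scan has completed one relaxation time.

The algorithm forms no sample covariance. It multiplies matrices along a few short pilot runs, following the Helffer–Sjöstrand representation of covariances [10]. The difficulty is that a pilot must update different coordinates at very different rates, or it would be as expensive as the uniform scan. Two results deal with this. Lemma 6.1 is a Helffer–Sjöstrand estimate for Metropolis updates whose constants do not depend on the rates. Lemma 6.2 splits the Hessian into positive pieces so that the pieces needed most often involve the fewest rows.

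Section 2 fixes notation, and Section 3 shows that two simpler rules fail. Section 4 identifies the optimal selection probabilities. Section 5 presents the adaptive algorithm and proves the main theorem from Proposition 5.4, which is proved in Section 6.

## 2. Preliminaries

Let $\pi\propto e^{-V}$ be a probability density on $\mathbb R^d$ with covariance $\Sigma$, and write $H=\nabla^2V$.

**Assumption 2.1.** $V$ is smooth, and $0\preceq H(x)\preceq\operatorname{diag}(\sigma_1^{-2},\dots,\sigma_d^{-2})$ for all $x$, where the $\sigma_i$ are known.

This is in force throughout. If $V$ is a sum of convex terms, each involving at most $r$ coordinates, one can take $\sigma_i^{-2}=r\sup\partial_i^2V$.

**Algorithm 2.2** (`RSMwG`$(\alpha)$).

1. Select $i$ with probability $\alpha_i$.
2. Form $x'$ by adding an $N(0,\sigma_i^2)$ increment to coordinate $i$ of the current state $x$.
3. Move to $x'$ with probability $\min\{1,\pi(x')/\pi(x)\}$.

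We rescale the coordinates so that every $\sigma_i=1$. Let $P_i$ be the kernel of steps 2–3. It satisfies $0\preceq P_i\preceq I$ on $L^2(\pi)$ [5, Lemma 3.1]. Put
$$\mathcal E_i(f)=\langle f,(I-P_i)f\rangle,\qquad \mathcal E_\omega=\sum_i\omega_i\mathcal E_i,\qquad \operatorname{gap}(\alpha)=\inf_f\frac{\mathcal E_\alpha(f)}{\operatorname{Var}f}.$$
We identify vectors of weights with diagonal matrices.

**Costs.** An update of coordinate $i$ has a known cost $w_i\ge1$; the reader may take $w_i=1$. We also charge $w_i$ for a *row operation*, which computes row $i$ of $H$ at the current state and runs once through its non-zero entries. If $V(x+te_i)-V(x)$ is computed from $x$ in $w_i$ elementary operations, automatic differentiation gives this row in $O(w_i)$ operations [9]. Define
$$|D|_w=\sum_iw_iD_i,\qquad T(\alpha)=\frac{|\alpha|_w}{\operatorname{gap}(\alpha)},\qquad T^*=\inf_\alpha T(\alpha).$$
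The worst integrated autocorrelation time is $2/\operatorname{gap}(\alpha)-1$. So $T(\alpha)$ is the worst-case cost per effective sample, up to a factor of 2. For positive diagonal $D$ let
$$\lambda(D)=\lambda_{\max}(D^{-1/2}\Sigma D^{-1/2}),\qquad \tau=\min\{|D|_w: D\text{ diagonal},\ D\succeq\Sigma\},$$
and let $D^*$ attain the minimum. The letters $c,C$ denote positive absolute constants which may change from line to line.

For a smooth log-concave density $\nu\propto e^{-U}$, the adjoint of $\partial_i$ in $L^2(\nu)$ is $\delta_ih=-\partial_ih+h\,\partial_iU$. Put $\delta u=\sum_i\delta_iu_i$ for a vector field $u$, and $L_\omega=\sum_i\omega_i\delta_i\partial_i$. Since $\partial_i\delta_j=\delta_j\partial_i+\partial_i\partial_jU$, we have Bochner's identity
$$\|\delta u\|^2=\sum_{i,j}\langle\partial_ju_i,\partial_iu_j\rangle+\mathbb E_\nu[u^\top\nabla^2U\,u],\qquad u\in C_c^\infty. \tag{1}$$

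We use the following known facts.

**(F1)** Every log-concave $\nu$ satisfies $\operatorname{Var}_\nu g\le C\lambda_{\max}(\operatorname{Cov}\nu)\,\mathbb E_\nu|\nabla g|^2$. This is the Kannan–Lovász–Simonovits inequality; see [4, 6]. With the earlier constant $C\log d$ of [13], our theorems hold with extra powers of $\log d$.

**(F2)** If $\nabla^2U\succeq D^{-1}$, then $\operatorname{Var}_\nu g\le\sum_iD_i\|\partial_ig\|^2$ (Brascamp–Lieb, see [3]). If $\nabla^2U\preceq bI$, then $\operatorname{Cov}\nu\succeq I/b$ (Cramér–Rao). In particular $\Sigma\succeq I$, so $\tau\ge|I|_w\ge d$.

**(F3)** A real log-concave variable $\xi$ with variance $\sigma^2$ has density at most $1/\sigma$, and $\mathbb P(|\xi-\mathbb E\xi|>t\sigma)\le e^{1-t}$ [20, Section 5].

**(F4)** If all $\omega_i>0$, then $L_\omega$ is essentially self-adjoint on $C_c^\infty$ and its kernel is the constants [3, Chapter 3]. Hence $(1+L_\omega)C_c^\infty$ is dense in $L^2(\nu)$, and $L_\omega C_c^\infty$ is dense among functions of mean zero.

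## 3. Two cautionary examples

Theorem 4.1 will show that $T(\alpha)\asymp\lambda(\alpha)|\alpha|_w$ and $T^*\asymp\tau$. We use this, with unit costs, to test two natural summaries of the target.

**Example 3.1** (marginal variances). Let $d=k^2$ and let $\pi$ be Gaussian with $\Sigma=(I_k+\mathbf 1\mathbf 1^\top)\oplus2I_{d-k}$. All marginal variances equal 2, so weights proportional to the marginal standard deviations are uniform. The uniform scan has $T\asymp d^{3/2}$, whereas $\tau\le k(k+1)+2d\le4d$.

**Example 3.2** (average curvature). Fix a smooth convex $\rho\not\equiv0$ that vanishes on $(-\infty,0]$ and has $\rho''\le1$. Let
$$V(x)=\rho(|x_1|-d)+\frac\theta2\sum_{i\ge2}x_i^2,\qquad\theta=\mathbb E\rho''(|X_1|-d)\asymp1/d.$$
Then $\mathbb E_\pi H=\theta I$, which suggests the uniform scan. But $\operatorname{Var}X_1\asymp d^2$, so that scan has $T\asymp d^3$, whereas $\tau\asymp d^2$.

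## 4. Optimal selection probabilities

**Theorem 4.1.** *For all positive selection probabilities $\alpha$,*
$$2\lambda(\alpha)\le\frac1{\operatorname{gap}(\alpha)}\le C\lambda(\alpha).$$
*Consequently $2\tau\le T^*\le C\tau$.*

**Remark 4.2.**

1. Linear functions, the case studied in [14, Section 7], are therefore the slowest functions up to a constant, for every scan.
2. The exact Gibbs update has Dirichlet form $\mathbb E\operatorname{Var}(f\mid X_{-i})\ge\mathcal E_i(f)$. On $f=a\cdot x$ this form is at most $\kappa a_i^2$, where $\kappa=\max_i\sigma_i^{-2}\mathbb E\operatorname{Var}(X_i\mid X_{-i})$. So its relaxation time lies between $\lambda(\alpha)/\kappa$ and $C\lambda(\alpha)$.

In the next two lemmas the target is any smooth $\nu\propto e^{-U}$ with $0\preceq\nabla^2U\preceq2I$. Norms and Dirichlet forms refer to $\nu$, with unit proposal variances.

**Lemma 4.3.** *(a) If $h$ is Lipschitz, then $\mathcal E_i(h)\le\frac12\|\partial_ih\|^2$.*

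*(b) If $f\in L^2(\nu)$ and $h\in C_c^\infty$, then*
$$|\langle f,\delta_ih\rangle|\le C\,\mathcal E_i(f)^{1/2}\big(\|h\|^2+\|\partial_ih\|^2\big)^{1/2}.$$

*Proof.* By conditioning on $x_{-i}$ and Cauchy–Schwarz, we may take $d=1$. With $\varphi$ the standard normal density,
$$\mathcal E(f)=\frac12\iint\varphi(y-x)\min\{\nu(x),\nu(y)\}\,(f(y)-f(x))^2\,dx\,dy.$$
For (a), combine $(h(x+z)-h(x))^2\le z^2\int_0^1h'(x+tz)^2dt$ with $\min\{\nu(x),\nu(x+z)\}\le\nu(x+tz)$.

For (b), place a mode of $\nu$ at 0 and let $r(x)=\operatorname{sign}(x)(|x|-1)_+$. Suppose $|y-r(x)|\le1$. Then $|y-x|\le2$, and either $|y|\le1$ or $y$ lies between 0 and $x$. In both cases $\nu(y)\ge\nu(x)/e$.

Fix a smooth probability density $\chi$ supported in $[-1,1]$, and set $g(x)=\int f(y)\chi(y-r(x))\,dy$. Since $\int\chi=1$ and $\int\chi'=0$, almost everywhere
$$(f(x)-g(x))^2+g'(x)^2\le C\int_{|y-r(x)|\le1}(f(y)-f(x))^2dy.$$
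Integrating gives $\|f-g\|^2+\|g'\|^2\le C\mathcal E(f)$. Finally, $\langle f,\delta h\rangle=\langle g',h\rangle+\langle f-g,\delta h\rangle$, and $\|\delta h\|^2\le\|h'\|^2+2\|h\|^2$ by (1). ∎

**Lemma 4.4.** *Let each $\omega_i$ be either 0 or at least 1. If $g\in C_c^\infty$ and $f=(1+L_\omega)g$, then*
$$\|f-g\|^2+\sum_i\omega_i\|\partial_ig\|^2+\sum_{i,j}\omega_i\omega_j\|\partial_i\partial_jg\|^2\le C\,\mathcal E_\omega(f). \tag{2}$$
*Such functions $f$ are dense in $L^2(\nu)$.*

*Proof.* Call the left side $N$. By (1) with $u_i=\omega_i\partial_ig$, its third term is at most its first term, which is $\|L_\omega g\|^2$. Therefore
$$N/2\le\langle f,L_\omega g\rangle=\sum_i\omega_i\langle f,\delta_i\partial_ig\rangle\le C\,\mathcal E_\omega(f)^{1/2}N^{1/2},$$
using Lemma 4.3(b) and $\omega_i\le\omega_i^2$.

For density, let $F=\{i:\omega_i>0\}$ and suppose that $f$ is orthogonal to $(1+L_\omega)C_c^\infty$. Test against products $g_1(x_F)g_2(x_{F^c})$, with $g_1$ in a countable dense family. For almost every $x_{F^c}$, (F4) applied to the conditional law of $x_F$ gives $f(\cdot,x_{F^c})=0$. ∎

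Suppose now that $D\succeq I$ and that $\operatorname{Var}_\nu g\le p\sum_iD_i\|\partial_ig\|^2$ for all $g$. Since $\operatorname{Var}f\le2\|f-g\|^2+2\operatorname{Var}g$, Lemma 4.4 gives
$$\operatorname{Var}_\nu f\le C(1+p)\,\mathcal E_D(f),\qquad f\in L^2(\nu). \tag{3}$$

*Proof of Theorem 4.1.* For $f=a\cdot x$, Lemma 4.3(a) gives $\mathcal E_\alpha(f)\le\frac12\sum_i\alpha_ia_i^2$. This proves the lower bound.

For the upper bound take $D=\alpha/\min_i\alpha_i$. Then $\lambda(D)\ge1$, because $\Sigma\succeq I$. By (F1) applied to $D^{-1/2}X$, we may use (3) with $p=C\lambda(D)$. Hence
$$\operatorname{Var}f\le C\lambda(D)\mathcal E_D(f)=C\lambda(\alpha)\mathcal E_\alpha(f).$$
Lastly, $\inf_\alpha\lambda(\alpha)|\alpha|_w=\tau$. ∎

The benchmark $T^*$ also applies to deterministic scans, by an argument akin to that of [8].

**Proposition 4.5.** *If a sequence of updates $i_1,\dots,i_N$ has total cost $t$, then $P_{i_N}\cdots P_{i_1}$ has norm at least $1-\sqrt{t/T^*}$ on functions of mean zero.*

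*Proof.* Let $f_0=f$ have mean zero and norm one, and put $f_n=P_{i_n}f_{n-1}$. Then $\mathcal E_{i_n}(f_{n-1})\le\|f_{n-1}\|^2-\|f_n\|^2$, so these terms sum to at most 1. By Cauchy–Schwarz,
$$1-\langle f,f_N\rangle=\sum_n\langle f,(I-P_{i_n})f_{n-1}\rangle\le\Big(\sum_n\mathcal E_{i_n}(f)\Big)^{1/2}.$$
If $\alpha$ lists the frequencies of the coordinates, the infimum of the last sum over $f$ is $N\operatorname{gap}(\alpha)\le t/T^*$. ∎

## 5. Learning the selection probabilities

Our main result concerns the algorithm `LearnScan`, defined below.

**Theorem 5.1.** *Let $\mu$ be a probability measure with $\mu\le M\pi$, and let $\ell\ge2+\log(MT^*)$. With probability at least $1-e^{-\ell}$, the algorithm* `LearnScan`$(\mu,\ell)$

*(a) uses at most $C\ell^{13}$ independent draws from $\mu$,*

*(b) has total cost at most $C\ell^{28}\,T^*$, and*

*(c) returns selection probabilities $\hat\alpha$ with $T(\hat\alpha)\le C\,T^*$.*

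**Remark 5.2.**

1. On this event, `RSMwG`$(\hat\alpha)$ started from a fresh draw of $\mu$ is within $e^{-\ell}$ of $\pi$ in total variation after a further expected cost $C\ell T^*$. Each effective sample then costs at most $CT^*$. The weights are independent of this chain, so the failure exhibited in [14] cannot occur.
2. The algorithm needs only a bound on the logarithm of $MT^*$. It does not know $\Sigma$ or any convexity constant.
3. By Remark 4.2, $\hat\alpha$ is also optimal for the exact Gibbs sampler up to a factor $C\kappa$.
4. The exponents have not been optimised, and we do not claim that the algorithm is practical as it stands. The proposal scales are given rather than learned. The cost model excludes implementations in which caching makes an update much cheaper than a Hessian row.

Below, *with high probability* means with failure probability at most $e^{-A\ell}$. Any prescribed constant $A$ can be reached by enlarging the constants in the run lengths and sample sizes. The constants in our matrix inequalities do not depend on $A$.

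Call a diagonal matrix $D$ *dyadic* if its entries lie in $\{1,2,4,\dots\}$, and write $\max_iD_i=2^J$. As in the proximal sampler [16], define
$$\pi_y(x)\propto\exp\big(-V(x)-\tfrac12(x-y)^\top D^{-1}(x-y)\big).$$
For $0\le k\le J$, let $E_k=(2^{-k}D-I)_+$, and define the following functions of $x$:
$$Z_k=H-HE_k^{1/2}\big(I+E_k^{1/2}HE_k^{1/2}\big)^{-1}E_k^{1/2}H,\qquad K_k=2^{-k}D^{1/2}(Z_k-Z_{k-1})D^{1/2}, \tag{4}$$
with $Z_{-1}=0$.

**Algorithm 5.3** (`Pilot`$(D,\mu)$).

1. Draw $X\sim\mu$ and $Y\sim N(X,D)$.
2. Starting at $X$, apply Metropolis updates for the target $\pi_Y$ in continuous time, updating coordinate $i$ at rate $D_i$. Discard an initial stretch of length $C\ell$, and call the rest $(X_t)_{t\ge0}$.
3. Draw $\zeta\sim\operatorname{Exp}(1)$. For each $k$, run an independent Poisson clock of rate $2^k$ on $[0,\zeta]$. A ring of clock $k$ at time $t$ contributes the factor $I-K_k(X_t)$.
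4. Let $R$ be the product of these factors, with earlier factors on the left. Store only the moves and the rings up to time $\zeta$.

Given $0<s\le1/2$, run $n=\lceil C\ell/s^2\rceil$ independent pilots and put
$$B=D^{1/2}\Big(sI+\frac1{2n}\sum_{j=1}^n\big(R_j+R_j^\top\big)\Big)D^{1/2}. \tag{5}$$

**Proposition 5.4.** *Let $D$ be dyadic, $\mu\le M\pi$ and $m\ge1+\log M$. Suppose that $\log M$, $\log|D|_w$ and $\log(1/s)$ are $O(\ell)$. With high probability:*

*(a) $B\preceq2D$, and*
$$\frac{c}{m^4(1+\lambda(D))}\,\Sigma\preceq B\preceq Cm^2\,\Sigma+2sD.$$

*(b) The pilots cost at most $Cn\ell|D|_w$. A given product $Bv$ can be computed with error at most $e^{-A\ell^2}|v|$, at cost $Cn\ell^4|D|_w$.*

Next we find a cheap diagonal upper bound for $B$, using only products $Bv$. The method belongs to the family of matrix multiplicative weights algorithms [1], which are used for diagonal preconditioning in [12]. Let $q$ be the least even integer with $2^q\ge2d$.

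**Algorithm 5.5** (`Cover`$(B,D,s)$). Start with $D'=D$ and repeat the following steps.

1. Put $W=D'^{-1/2}BD'^{-1/2}$. Let $\hat\Phi_i$ be the average of $(W^{q/2}\xi)_i^2$ over $C\ell$ fresh standard Gaussian vectors $\xi$, and let $\hat\Phi=\sum_i\hat\Phi_i$.
2. If $\hat\Phi\le(100s)^q$, return $D'$.
3. Choose $t\in[0,1]^d$ to minimise $\sum_iw_iD_i't_i$ subject to $\sum_it_i\hat\Phi_i\ge\hat\Phi/20$. This is done by sorting.
4. Multiply each $D_i'$ by $1+t_i/q$.

**Lemma 5.6.** *Suppose that $0\preceq B\preceq2D$, and that $B\preceq\Gamma+2sD$ for some unknown diagonal $\Gamma\succeq0$. Let $\log d$ and $\log(1/s)$ be $O(\ell)$. With high probability,* `Cover` *stops after $C\ell^4$ products, computed as in Proposition 5.4(b), and*
$$B\preceq101\,sD',\qquad|D'|_w\le|D|_w+C|\Gamma|_w/s.$$

*Proof.* Let $\Phi_i=(W^q)_{ii}$, $\Phi=\operatorname{tr}W^q$ and $\theta=\|W\|$. Then $\theta\le\Phi^{1/q}\le2\theta$. Since $(W^{q/2}\xi)_i\sim N(0,\Phi_i)$, chi-square concentration gives, with high probability,
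$$\sum_i|\hat\Phi_i-\Phi_i|\le(\Phi+s^q)/200. \tag{6}$$
The term $s^q\ge e^{-C\ell^2}$ absorbs the numerical error. If the algorithm stops, (6) gives $\theta\le101s$. Otherwise $\Phi^{1/q}\ge64s$ and $\theta\ge32s$, and the error in (6) is at most $\Phi/100$.

In the latter case let $G=\{i:\Gamma_i>\theta D_i'/16\}$. Then
$$\sum_{i\in G}w_iD_i'\le16|\Gamma|_w/\theta .$$
On vectors supported outside $G$, we have $W\preceq(\theta/16+2s)I\preceq(\theta/8)I$. A unit eigenvector $v$ with eigenvalue at least $\theta/2$ therefore satisfies
$$\theta/2\le v^\top Wv\le2\theta|v_G|^2+\theta/4,$$
so $|v_G|^2\ge1/8$. The smaller eigenvalues contribute at most $d(\theta/2)^q\le\Phi/2$ to $\Phi$. Hence $\sum_{i\in G}\Phi_i\ge\Phi/16$.

By (6), the indicator of $G$ is feasible in step 3. The chosen $t$ thus satisfies
$$\sum_iw_iD_i't_i\le32|\Gamma|_w\Phi^{-1/q},\qquad\sum_it_i\Phi_i\ge\Phi/30.$$
The Lieb–Thirring inequality [19] states that $\operatorname{tr}(FWF)^q\le\operatorname{tr}(F^qW^qF^q)$ for $F,W\succeq0$. So step 4 replaces $\Phi$ by at most
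$$\sum_i(1+t_i/q)^{-q}\Phi_i\le\sum_i(1-t_i/2)\Phi_i\le\tfrac{59}{60}\Phi.$$
Initially $\Phi\le4^q$. There are therefore at most $Cq\log(1/s)\le C\ell^2$ iterations, each using $C\ell^2$ products.

An iteration increases $|D'|_w$ by at most $32|\Gamma|_w\Phi^{-1/q}/q$. The successive values of $\Phi^{-1/q}$ grow by a factor of at least $e^{1/(60q)}$, and are at most $1/(64s)$ whenever step 4 is performed. Summing this geometric series bounds the total increase by $C|\Gamma|_w/s$. ∎

A *round* forms $B$ by (5) and applies `Cover`. By Proposition 5.4 we may take $\Gamma=Cm^2D^*$. Hence there is an absolute constant $C_0\ge1$ such that, with high probability,
$$\lambda(D')\le C_0\,sm^4(1+\lambda(D)),\qquad|D'|_w\le|D|_w+C_0m^2\tau/s. \tag{7}$$

**Algorithm 5.7** (`LearnScan`$(\mu,\ell)$).

1. Set $D=I$.
2. Repeat $\lceil\ell\rceil$ times: perform a round with $s=1/(16C_0\ell^4)$, and replace $D$ by the least dyadic matrix that is at least $D'/4$.
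3. Perform one more round with $s=\ell^{-6}$. In this round, first move each draw from $\mu$ by running the Metropolis updates for $\pi$, at rates $D_i$, for time $C\ell$.
4. Return $\hat\alpha=D'/\operatorname{tr}D'$.

*Proof of Theorem 5.1.* In step 2 we apply (7) with $m=\ell$. Each new entry lies between $D_i'/4$ and $\max\{1,D_i'/2\}$, and $|I|_w\le\tau$. Therefore
$$\lambda(D_{\rm new})\le\tfrac14(1+\lambda(D)),\qquad|D_{\rm new}|_w\le\tfrac12|D|_w+C\ell^6\tau.$$
By induction $|D|_w\le C\ell^6\tau$ throughout, so the hypotheses of Proposition 5.4 continue to hold. Initially $\lambda(I)\le\tau\le e^\ell$. After step 2 we thus have $\lambda(D)\le\frac13+(e/4)^\ell\le1$.

By (F1) and (3), the continuous-time chain for $\pi$ with rates $D_i$ now has spectral gap at least $c$. The starting points in step 3 can therefore be coupled, with high probability, to independent exact draws from $\pi$. So (7) applies with $m=1$, and gives
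$$\lambda(D')\,|D'|_w\le2C_0\big(\ell^{-6}|D|_w+C_0\tau\big)\le C\tau.$$
The left side equals $\lambda(\hat\alpha)|\hat\alpha|_w$, so Theorem 4.1 gives (c).

There are $C\ell^{10}$ pilots in step 2 and $C\ell^{13}$ in step 3, which gives (a). Each takes part in $C\ell^4$ products, at cost $C\ell^4|D|_w\le C\ell^{10}\tau$ per product. The total is $C\ell^{27}\tau$. Sorting and drawing indices add at most a factor $C\ell$, which gives (b). At most $e^{C\ell}$ high-probability events were used, so a union bound completes the proof. ∎

## 6. Proof of Proposition 5.4

Fix a dyadic $D$. The potential $U$ of $\pi_y$ has Hessian $H+D^{-1}$, which lies between $D^{-1}$ and $2I$. So Lemmas 4.3 and 4.4 apply to $\pi_y$, and $\Sigma_y:=\operatorname{Cov}\pi_y\succeq I/2$.

For vector fields $u\in L^2(\pi_y;\mathbb R^d)$ define a form $\mathcal Q$, and from it a symmetric matrix $S_y$, by
$$\mathcal Q(u)=\sum_{i,j}\frac{D_j}{D_i}\mathcal E_j(u_i)+\mathbb E[u^\top\nabla^2U\,u],\qquad a^\top S_ya=\sup_{u\ne0}\frac{(a\cdot\mathbb Eu)^2}{\mathcal Q(u)}. \tag{8}$$
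Here expectations and Dirichlet forms refer to $\pi_y$. We show in turn that $S_y$ is comparable to $\Sigma_y$, that a pilot estimates $S_y$, and that $\mathbb E\Sigma_Y$ retains enough of $\Sigma$.

**Lemma 6.1.** $\Sigma_y\preceq S_y\preceq C\,\Sigma_y$.

*Proof.* For the lower bound take $u=D\nabla\phi$ with $\phi\in C_c^\infty$. Lemma 4.3(a) and (1) give $\mathcal Q(u)\le\|L_D\phi\|^2$, while $a\cdot\mathbb Eu=\langle a\cdot x,L_D\phi\rangle$. By (F4), the supremum in (8) is at least $\operatorname{Var}(a\cdot x)$.

For the upper bound, we smooth each component $u_j$ only in those coordinates that are updated at least as often as $j$. Let $\omega^j_i=D_i/D_j$ if $D_i\ge D_j$, and $\omega_i^j=0$ otherwise. The form $\mathcal Q$ is continuous on $L^2$. By Lemma 4.4 we may therefore assume that $u_j=(1+L_{\omega^j})g_j$ with $g_j\in C_c^\infty$. Put $e=u-g$, and for $D_i\ge D_j$ put
$$r_{ij}=\|\partial_ig_j\|^2+\sum_{k:\,D_k=D_j}\|\partial_k\partial_ig_j\|^2.$$
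Since $\mathcal E_{\omega^j}\le\mathcal E_D/D_j$, summing (2) over $j$ gives
$$\|e\|^2+\sum_{i,j:\,D_i\ge D_j}\frac{D_i}{D_j}\,r_{ij}\le C\mathcal Q(u). \tag{9}$$

We have $a\cdot\mathbb Eu=a\cdot\mathbb Ee+\operatorname{Cov}(a\cdot x,\delta g)$ and $|a|^2\le2a^\top\Sigma_ya$. So it suffices to prove that $\|\delta g\|^2\le C\mathcal Q(u)$.

Expand $\|\delta g\|^2$ by (1). The Hessian term is at most $2\mathcal Q(u)+4\|e\|^2$. The terms with $D_i=D_j$ are bounded by (9). By symmetry, it remains to sum over $D_i>D_j$ the quantities
$$\langle\partial_jg_i,\partial_ig_j\rangle=\langle u_i,\delta_j\partial_ig_j\rangle-\langle e_i,\delta_j\partial_ig_j\rangle.$$
By Lemma 4.3(b), the first term is at most
$$C\,\mathcal E_j(u_i)^{1/2}r_{ij}^{1/2}\le C\Big(\frac{D_j}{D_i}\mathcal E_j(u_i)+\frac{D_i}{D_j}r_{ij}\Big).$$
These bounds sum to at most $C\mathcal Q(u)$.

For the second term, fix $i$ and a power of two $b<D_i$. Let $h$ be the field with components $h_j=\mathbf 1\{D_j=b\}\,\partial_ig_j$. By (1), $\|\delta h\|^2\le2\sum_{j:D_j=b}r_{ij}$. Hence
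$$\Big|\sum_{j:\,D_j=b}\langle e_i,\delta_j\partial_ig_j\rangle\Big|=|\langle e_i,\delta h\rangle|\le\frac b{D_i}\|e_i\|^2+\frac{D_i}b\sum_{j:\,D_j=b}r_{ij}.$$
For fixed $i$ the ratios $b/D_i$ sum to at most 1. Summing over $b$ and $i$ and using (9) completes the proof. ∎

**Lemma 6.2.** *The matrices in (4) satisfy $0\preceq K_k\preceq I$ and $\sum_k2^kK_k=D^{1/2}HD^{1/2}$. In* `Pilot` *we have $\|R\|\le1$. If $Y=y$ and $X_0\sim\pi_y$, then*
$$\mathbb ER=D^{-1/2}S_yD^{-1/2}.$$

*Proof.* For the first claims we may assume, by continuity, that $H$ is invertible. The Woodbury identity gives $Z_k=(H^{-1}+E_k)^{-1}$. The matrices $E_k$ decrease to $E_J=0$, so the $Z_k$ increase to $H$. Since $H^{-1}\succeq I$,
$$Z_k\preceq(I+E_k)^{-1}\preceq2^kD^{-1}.$$
This proves the claims about $K_k$, and shows that $R$ is a product of contractions.

Let $R(t)$ be the product up to time $t$, and let $\mathcal G=\sum_iD_i(I-P_i)$ act on each component of a vector field, with $P_i$ the updates for $\pi_y$. By the Markov property, $v\mapsto\mathbb E_x[R(t)v(X_t)]$ is a semigroup on $L^2(\pi_y;\mathbb R^d)$. Its generator is the bounded operator
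$$-\mathcal G-\sum_k2^kK_k=-\mathcal G-D^{1/2}HD^{1/2}.$$
Put $\mathcal A=I+\mathcal G+D^{1/2}HD^{1/2}$. Averaging over $\zeta$ gives $a^\top(\mathbb ER)b=\langle a,\mathcal A^{-1}b\rangle$ for constant fields $a,b$.

The operator $\mathcal A$ is self-adjoint and positive definite. So $\mathbb ER$ is symmetric, and $\langle b,\mathcal A^{-1}b\rangle=\sup_v\langle b,v\rangle^2/\langle v,\mathcal Av\rangle$. Since $\langle v,\mathcal Av\rangle=\mathcal Q(D^{1/2}v)$, taking $b=D^{1/2}a$ gives (8). ∎

**Lemma 6.3.** *Let $X\sim\mu\le M\pi$, $Y\sim N(X,D)$ and $m\ge1+\log M$. Then*
$$\frac{c}{m^4(1+\lambda(D))}\,\Sigma\preceq\mathbb E\Sigma_Y\preceq Cm^2\,\Sigma.$$

*Proof.* Rescale so that $D=I$; only log-concavity is used below. By (F1), $\pi$ has Poincaré constant $p\le C\lambda(D)$. Fix $a\ne0$, and put $\sigma^2=a^\top\Sigma a$ and $\sigma_y^2=a^\top\Sigma_ya$. Let $\Pi$ be the law of $(X,Y)$ when $X\sim\pi$. Under $\Pi$, the conditional law of $X$ given $Y=y$ is $\pi_y$.

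*Upper bound.* If $X'\sim\pi_Y$, then the law of $X'$ is at most $M\pi$. By (F3),
$$\mathbb E\sigma_Y^2\le\mathbb E\big(a\cdot X'-\mathbb E_\pi[a\cdot x]\big)^2\le\sigma^2\int_0^\infty2t\min\{1,Me^{1-t}\}\,dt\le Cm^2\sigma^2.$$

*Lower bound.* We first show that the Wasserstein distance satisfies $W_2(\mu,\pi)\le Cm\sqrt p$. Let $\mu_t$ be the law of the Langevin diffusion for $\pi$ started from $\mu$. By [22, Lemma 2], entropy dissipation and Cauchy–Schwarz,
$$W_2(\mu_t,\mu_{t+h})^2\le h\,\mathrm{KL}(\mu_t\,|\,\pi).$$
Also $\mathrm{KL}(\mu_t\,|\,\pi)\le\min\{m,Me^{-2t/p}\}$, by the decay of the $\chi^2$ divergence. Summing over consecutive intervals of length $pm$ gives the claim.

Let $b$ be the median of $a\cdot x$ under $\pi$. Replacing $a$ by $-a$ if necessary, assume that $\mu(a\cdot x\le b)\ge1/2$. Let $\mu'$ be $\pi$ conditioned on $\{a\cdot x\ge b+\sigma/4\}$. By (F3), $\mu'\le4\pi$, and so $\Delta:=W_2(\mu,\mu')\le Cm\sqrt p$.

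Take an optimal coupling $(\xi_0,\xi_1)$ of $\mu$ and $\mu'$. Set $\xi_t=(1-t)\xi_0+t\xi_1$ and $\eta=1/(1+\Delta)$, and realise $Y$ as $\xi_0$ plus independent standard Gaussian noise. By construction,
$$\mathbb P\big(a\cdot(\xi_\eta-\xi_0)\ge\eta\sigma/4\big)\ge1/2. \tag{10}$$
Relative entropy with respect to a log-concave law is convex along this interpolation [21]. For $t\in\{0,\eta\}$, the chain rule therefore gives
$$\mathrm{KL}\big(\operatorname{Law}(\xi_t,Y)\,|\,\Pi\big)\le\log(4M)+\tfrac12\mathbb E|\xi_t-\xi_0|^2\le2m.$$

Let $r=1+24m$ and $F=\{(x,y):|a\cdot x-\mathbb E_{\pi_y}[a\cdot x]|>r\sigma_y\}$. By (F3), $\Pi(F)\le e^{-24m}$. The standard inequality $P(F)\le(\mathrm{KL}(P\,|\,\Pi)+\log2)/\log(1/\Pi(F))$ shows that each of $(\xi_0,Y)$ and $(\xi_\eta,Y)$ lies in $F$ with probability at most $1/8$.

Together with (10), this gives $2r\sigma_Y\ge\eta\sigma/4$ with probability at least $1/4$. Hence
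$$\mathbb E\sigma_Y^2\ge\frac{c\,\eta^2\sigma^2}{m^2}\ge\frac{c\,\sigma^2}{m^4(1+p)}.\qquad∎$$

*Proof of Proposition 5.4.* (a) By (F2) and (3), the pilot chain has spectral gap at least $c$ for every $y$. The initial pair $(X,Y)$ has density $h(x)=d\mu/d\pi\le M$ with respect to $\Pi$. After time $t$ its density is within $\sqrt M e^{-ct}$ of $\mathbb E_{\pi_y}h$ in $L^2(\Pi)$. So with high probability the pilots can be coupled to independent ideal pilots, in which $Y$ has the same law and $X_0\sim\pi_Y$.

Put $\bar S=D^{-1/2}(\mathbb ES_Y)D^{-1/2}$. For the ideal pilots, Lemma 6.2 shows that the matrices $(R_j+R_j^\top)/2$ have norm at most 1 and mean $\bar S$. By the matrix Hoeffding inequality [25, Theorem 1.3], their average is within $s$ of $\bar S$ in operator norm, except with probability $2de^{-ns^2/32}$. Thus
$$\mathbb ES_Y\preceq B\preceq\mathbb ES_Y+2sD.$$
Lemmas 6.1 and 6.3 now give the two-sided bound. Also $B\preceq(1+s)D\preceq2D$.

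(b) With high probability, in each pilot $\zeta\le C\ell$, coordinate $i$ is updated at most $C\ell D_i$ times, and clock $k$ rings at most $C\ell2^k$ times. A pilot therefore costs $C\ell|D|_w$. To apply $R$ or $R^\top$ to a vector, we replay the stored moves backwards or forwards and apply the factors in turn.

Consider the term subtracted from $H$ in (4). It involves only the rows $i$ with $b_i:=2^{-k}D_i>1$. Applying it takes two passes through these rows, and one linear solve on these coordinates with the matrix $F=I+E_k^{1/2}HE_k^{1/2}$. We have $F\succeq I$ and $F_{ii}\le b_i$.

We solve by randomised coordinate descent [17], choosing $i$ with probability $b_i/\beta$ and using step size $1/b_i$, where $\beta$ is the sum of these $b_i$. A step takes one row operation. If $z$ is the current error, a step at $i$ lowers $z^\top Fz$ by at least $(Fz)_i^2/b_i$. The expected decrease is therefore at least
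$$|Fz|^2/\beta\ge z^\top Fz/\beta .$$
After $C\ell^2\beta$ steps, with high probability, the relative error is at most $e^{-A'\ell^2}$ for any prescribed $A'$, and row $i$ has been used at most $C\ell^2b_i$ times. The solve thus costs $C\ell^22^{-k}|D|_w$.

For $k\ge1$ the leading terms $H$ cancel in $Z_k-Z_{k-1}$. For $k=0$, one additional pass through all rows suffices. Diagonal scalings are applied entry by entry during the row operations. So every factor $I-K_k$ can be applied at cost $C\ell^22^{-k}|D|_w$. Since $J\le C\ell$, applying $R$ or $R^\top$ costs at most
$$\sum_{k=0}^JC\ell2^k\cdot\ell^22^{-k}|D|_w\le C\ell^4|D|_w.$$

Finally, all matrices involved have norm at most $e^{C\ell}$, and there are at most $e^{C\ell}$ factors, each a contraction. Taking $A'$ large therefore makes the total error at most $e^{-A\ell^2}|v|$. Summing over the $n$ pilots gives (b). ∎
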